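# A depth–dimension threshold for deep kernel interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the concatenated minimal norm interpolant of Bohn, Griebel and Rieger recovers a function from $N$ noisy samples in a fixed dimension $d$. The network has $L$ layers, affine inner kernels and an outer kernel of Cauchy type, such as the inverse multiquadric, which decays like $r^{-\beta}$ with $\beta<d/2$. No parameter is tuned. We prove that the interpolant converges if and only if $(L-1)d>2$. In this case it attains the minimax rate $N^{-2t/(2t+d)}$ for every Sobolev smoothness $t$ up to
$$t_*=\min\Big\{\frac{d-\beta}{2},\ \frac{\beta\,((L-1)d-2)}{4}\Big\}.$$
A matching lower bound shows that no smoother nonzero function is recovered any faster.

## 1 Introduction

Minimal norm interpolation in a reproducing kernel Hilbert space (RKHS) is a standard way to reconstruct a function from exact samples. For noisy samples in a fixed dimension, the known results are mostly negative. Interpolation with the Laplace kernel is inconsistent in odd dimensions even if the bandwidth is chosen from the data [16]. Related lower bounds hold for Sobolev norms [7, 13, 15] and for translation-invariant kernels on grids [3]. Consistency can be restored by adding a narrow spike to the kernel [12], but its height and width must then be adjusted to the sample size. Beaglehole, Belkin and Pandit [3] asked whether feature learning can restore it as well.

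Deep kernel learning offers a natural test case. Bohn, Griebel and Rieger [6] interpolate with a composition of RKHS functions and minimize the sum of their squared norms. Their representer theorem makes this problem finite-dimensional, but it gives no error bound. In their experiments they interpolate noisy values, and they observe for regression that the inner layer corrects a badly chosen bandwidth. They leave open how the number of layers $L$ interacts with the dimension $d$.

In this paper, we show exactly how far this self-tuning goes for affine inner kernels and slowly decaying outer kernels. Interpolation can be minimax optimal, without logarithmic loss and without knowledge of the noise level or the smoothness. For smoothness $0<t\le(d-\beta)/2$, this happens if and only if
$$(L-1)\,d\ \ge\ 2+4t/\beta .$$
For smaller depth we obtain the exact, slower order of convergence, and for $(L-1)d\le2$ there is no convergence. For example, with the inverse multiquadric in three dimensions, the squared error for a smooth nonzero function is of order $N^{-1/7}$ with two layers and $N^{-2/5}$ with three. We know of no published convergence rate for the method of [6] on noisy data.

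Section 2 fixes the problem and collects our tools. Section 3 contains the two theorems and relates them to earlier work. Section 4 evaluates them for specific kernels, and Section 5 concludes. The technical parts of the proofs are given in two appendices.

## 2 Concatenated interpolation of noisy data

### 2.1 Definition of the problem

Let $x_1,\dots,x_N$ be independent and uniformly distributed on $\Omega=(0,1)^d$, and let
$$y_i=h(x_i)+\xi_i .$$
The $\xi_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of the points. The function $h$ is bounded and belongs to the Sobolev space $H^t(\mathbb R^d)$ for some $t>0$. We write $\|\cdot\|_{L_2}$ for the norm of $L_2(\Omega)$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. The positive constants $c,C$ may change from line to line, but they never depend on $N$ or on the matrix $A$ below.

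The outer space $\mathcal H_1=H$ is the RKHS on $\mathbb R^d$ with the generalized Cauchy kernel $\varphi(|z-z'|)$, see [11], where
$$\varphi(r)=(1+r^\alpha)^{-\beta/\alpha},\qquad 0<\alpha\le2,\quad \alpha<d,\quad 0<\beta<d/2. \tag{1}$$
For $d\ge3$, the choice $\alpha=2$ gives the inverse multiquadrics.

Let $L\ge2$. The inner spaces $\mathcal H_2,\dots,\mathcal H_L$ have the kernel $(x^Tx'+1)I_d$, which is also used in [6]. Their elements are the maps $f_l(x)=A_lx+b_l$, with squared norm $\|A_l\|_F^2+|b_l|^2$. We study the problem
$$\sum_{l=1}^L\|f_l\|_{\mathcal H_l}^2\to\min\qquad\text{subject to}\quad f_1\circ\dots\circ f_L(x_i)=y_i,\quad i=1,\dots,N. \tag{P}$$
It is almost surely feasible, by Lemma 1 below. A minimizer then exists by weak compactness and the continuity of the kernel.

Since $H$ is translation invariant, all offsets $b_l$ of a minimizer vanish. The interpolant is therefore
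$$F(x)=f(Ax),\qquad f=f_1,\quad A=A_2\cdots A_L .$$
Put $q=2/(L-1)$. The inequality of arithmetic and geometric means gives $\sum_l\|A_l\|_F^2\ge\|A\|^q$. Comparing with the choice $A_l=a^{1/(L-1)}I_d$, we obtain
$$\|f\|_H^2+\|A\|^q\le\|\tilde f\|_H^2+(L-1)d\,a^q\qquad\text{whenever } \tilde f(ax_i)=y_i \text{ for all } i. \tag{2}$$
This is the only consequence of minimality that we will use.

### 2.2 The outer kernel

Let $\Phi_z=\varphi(|\cdot-z|)$. From (1) we have
$$c(1+r)^{-\beta}\le\varphi(r)\le C(1+r)^{-\beta},\qquad\|\Phi_z-\Phi_{z'}\|_H^2\le C|z-z'|^\alpha. \tag{3}$$

The function $\varphi(\sqrt{\cdot}\,)$ is completely monotone. Hence $\varphi(r)=\int e^{-s^2r^2}d\nu(s)$ for a probability measure $\nu$ on $[0,\infty)$. Given $\rho\ge1$, we split $\varphi=\varphi_\flat+\varphi_\sharp$ into the integrals over $s\le1/\rho$ and over $s>1/\rho$. Both parts are nonnegative and positive semidefinite, and
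$$\varepsilon:=\varphi_\flat(0)\le e\,\varphi(\rho)\le C\rho^{-\beta},\qquad\varphi_\sharp(r)\le e^{-r^2/(2\rho^2)}\varphi(r/\sqrt2). \tag{4}$$
Let $\|\cdot\|_\flat$ and $\|\cdot\|_\sharp$ be their RKHS norms. By [1], $\|u\|_H^2$ is the minimum of $\|u_\flat\|_\flat^2+\|u_\sharp\|_\sharp^2$ over all decompositions $u=u_\flat+u_\sharp$.

Let $p_\alpha$ be the density on $\mathbb R^d$ with characteristic function $e^{-|z|^\alpha}$. It is continuous and positive, and it is comparable to $(1+|\omega|)^{-d-\alpha}$ if $\alpha<2$, see [5]. The spectral density of our kernel is
$$w(\omega)=\frac1{\Gamma(\beta/\alpha)}\int_0^\infty p_\alpha(s^{-1/\alpha}\omega)\,s^{(\beta-d)/\alpha-1}e^{-s}\,ds .$$
Restricting the integral to $[|\omega|^\alpha,2|\omega|^\alpha]$, to $[1,2]$ and to $[1+|\omega|,2+|\omega|]$, respectively, gives
$$w(\omega)\ge c|\omega|^{\beta-d}\ \ (|\omega|\le1),\qquad w(\omega)\ge c(1+|\omega|)^{-d-\alpha}\ \ (\alpha<2),\qquad w(\omega)\ge ce^{-2|\omega|}\ \ (\alpha=2). \tag{5}$$
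For continuous $u\in L_2(\mathbb R^d)$, we have the usual bound $\|u\|_H^2\le C\int|\hat u|^2/w$. In Appendix A we use it to prove the following estimate.

**Lemma 1.** *Let $a>0$ and $z_i=ax_i$. There are weights $W_i\ge0$, determined by $a$ and the points, such that for every $v\in\mathbb R^N$ some $u\in H$ satisfies $u(z_i)=v_i$ for all $i$ and $\|u\|_H^2\le\sum_iv_i^2W_i$. Moreover:*

1. *If $a^d\ge N$, then $\mathbb E[W_i\mid x_i,x_j]\le C(1+|z_i-z_j|^{-\alpha})$ for $j\ne i$, and hence $\mathbb E[W_i\mid x_i]\le C$.*
2. *If $a^d\le N$ and $\alpha<2$, then $\mathbb E\,W_i\le C(N^{1/d}/a)^\alpha$.*

### 2.3 Probabilistic tools

An event holds *with high probability* (w.h.p.) if, for any prescribed $p$, it fails with probability at most $N^{-p}$ for large $N$. Its constants may depend on $p$.

Since the minimizer depends on the data, we need statements for all pairs with $\|A\|,\|f\|_H\le N^C$ at once. By (3), there is a net of polynomially many matrices such that replacing $A$ by its nearest net point changes $A$ by at most $1$ and changes $F$ by at most $1/N$ on $\Omega$. By a union bound, **it suffices to argue w.h.p. for each fixed $A$, provided that we admit residuals $\Delta_i=f(Ax_i)-y_i$ with $|\Delta_i|\le1/N$.**

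For fixed $A$ we write
$$z_i=Ax_i,\quad\Phi_i=\Phi_{z_i},\quad K=\big(\varphi(|z_i-z_j|)\big)_{i,j},\quad E=K-I,\quad S=\sum_j\xi_j\Phi_j,\quad h_X=(h(x_i))_i .$$
The matrices $K_\flat,K_\sharp$ and the functions $S_\flat,S_\sharp$ are formed in the same way from $\varphi_\flat,\varphi_\sharp$, and $E_\sharp$ is the off-diagonal part of $K_\sharp$. The reproducing property gives
$$\|f\|_H^2=\|f-S\|_H^2+|\xi|^2+2\xi^T(h_X+\Delta)-\xi^TE\xi. \tag{6}$$

If $\Omega$ is partitioned into congruent cubes, a bar with index $j$ denotes the mean over the cube containing $x_j$. In particular, $\bar\Phi_j$ is the mean of $x\mapsto\Phi_{Ax}$, so that $\bar F_j=\langle f,\bar\Phi_j\rangle_H$.

Besides the inequalities of Chernoff, Hoeffding and McDiarmid, we use two known results. First, let the vector $b$ and the matrix $B$ be determined by the points. By the Gaussian tail bound and the Hanson–Wright inequality [17], w.h.p.
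$$|b^T\xi|\le C|b|\sqrt{\log N},\qquad|\xi^TB\xi-\sigma^2\operatorname{tr}B|\le C\big(\|B\|_F\sqrt{\log N}+\|B\|\log N\big). \tag{7}$$
For positive semidefinite $B$, this implies $\xi^TB\xi\le2\sigma^2\operatorname{tr}B+C\|B\|\log N$.

Second, let $\mathcal G$ be a separable RKHS of measurable functions on $\Omega$ whose kernel is bounded by $1$. By [18, Lemma 3.6], w.h.p.
$$\|v\|_{L_2}^2\le\frac2N\sum_iv(x_i)^2+\frac{C\log N}N\|v\|_{\mathcal G}^2\qquad\text{for all }v\in\mathcal G, \tag{8}$$
with $C$ independent of $\mathcal G$.

## 3 Convergence in terms of depth and dimension

We begin with a heuristic example, which the proofs do not use. Let the inner map be a dilation by $a\gg N^{1/d}$. Then $S$ reproduces the noise by narrow peaks, at a cost of about $\sigma^2N$. Off the diagonal, the kernel matrix is close to $a^{-\beta}|x_i-x_j|^{-\beta}$. Interpolation thus resembles least-squares regression with a Riesz kernel and regularization parameter $a^\beta$.

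The dilation itself costs $a^q$. This can be negligible compared with $\sigma^2N$ only if $q<d$, that is, if $(L-1)d>2$. It remains to show that (P), which ranges over all matrices, actually selects a good dilation.

### 3.1 The exact rate of convergence

**Theorem 2.** *Let $(L-1)d>2$ and*
$$t_*=\min\Big\{\frac{d-\beta}2,\ \frac{\beta((L-1)d-2)}4\Big\},\qquad\tau=\min\{t,t_*\}.$$
*For every $\delta>0$ there are $c,C,N_0$ such that the following holds for $N\ge N_0$ with probability at least $1-\delta$. Every minimizer of (P) satisfies*
$$\|F-h\|_{L_2}^2\le C\,N^{-2\tau/(2\tau+d)}. \tag{9}$$
*If $t\ge t_*$ and $\|h\|_{L_2}>0$, every minimizer also satisfies*
$$\|F-h\|_{L_2}^2\ge c\,N^{-2t_*/(2t_*+d)}. \tag{10}$$
*The constants for (9) depend on $h$ only through a bound on $\|h\|_{H^t}+\|h\|_\infty$.*

*Proof.* Set
$$m=N^{d/(2\tau+d)},\qquad\rho=(N/m)^{1/\beta},\qquad a=\rho\,m^{1/d}=m^{(2\tau+\beta)/(\beta d)}. \tag{11}$$
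Then $a^d\ge N$, and $N^{1/2+\gamma}\le m\le N^{1-\gamma}$ for some $\gamma>0$. The definition of $t_*$ gives $a^\beta\le m$ and $a^q\le m$. If $\tau=t_*$, at least one of these two is an equality.

The proof rests on two claims. The first provides an interpolant that costs little more than the noise.

**(I)** With probability at least $1-\delta/2$, some $\tilde f\in H$ satisfies $\tilde f(ax_i)=y_i$ for all $i$ and $\|\tilde f\|_H^2\le\sigma^2N+Cm$.

The second describes all interpolants of this cost.

**(II)** Let $C_0,C_1$ be given. W.h.p., every pair $(f,A)$ with $\|A\|\le N^{C_0}$, $f(Ax_i)=y_i$ for all $i$, and $\|f\|_H^2\le\sigma^2N+C_0m$ has the following properties.

- (a) $\|f\|_H^2\ge\sigma^2N-m$.
- (b) $\|F-h\|_{L_2}^2\le Cm/N$.
- (c) If $\|A\|\le C_1a$, then $\|F-h\|_{L_2}^2\ge cm/N$.
- (d) If $a^\beta=m$ and $\|h\|_{L_2}>0$, then $\|A\|\le Ca$, with $C$ independent of $C_1$.

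By (I), (2) and $a^q\le m$, every minimizer satisfies
$$\|f\|_H^2+\|A\|^q\le\sigma^2N+Cm .$$
Hence (II) applies, and (b) is (9).

Now let $\tau=t_*$ and $\|h\|_{L_2}>0$. If $a^q=m$, the last display and (a) give $\|A\|\le Ca$. Otherwise $a^\beta=m$, and (d) gives the same bound. In both cases, (c) yields (10). The two claims are proved in Appendix B. ∎

The rate $N^{-2t/(2t+d)}$ is the classical minimax rate [19]. No estimator improves on it uniformly over a ball of $H^t\cap L_\infty$, since the sums of bump functions in the usual lower bound lie in this ball. Thus one and the same method is optimal for all $t\le t_*$.

The proof also identifies what the inner layers learn. In the situation of (10), the bound $\|A\|\le Ca$ and inequality (14) below, taken at $r=\rho$, force every singular value of $A$ to lie between $ca$ and $Ca$. Furthermore, Theorem 2 remains valid for every interpolating network whose objective exceeds the minimum by $O(m)$.

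### 3.2 A lower bound for too few layers

**Theorem 3.** *Let $(L-1)d\le2$. For every $\delta>0$ there are $c,N_0$ such that, for $N\ge N_0$ and with probability at least $1-\delta$, every minimizer of (P) satisfies $\|F-h\|_{L_2}^2\ge c$.*

*Proof.* Here $q\ge d$ and $\alpha<d\le2$. Define $a$ by $a^q=N(N^{1/d}/a)^\alpha$. Then $a^d\le N$. We apply Lemma 1 with $v=y$. Markov's inequality and (2) show that, with probability at least $1-\delta/2$, every minimizer satisfies
$$\|A\|\le Ca,\qquad\|f\|_H^2\le CN(N^{1/d}/a)^\alpha .$$
As explained in Section 2.3, we may fix such an $A$.

Partition $\Omega$ into $k^d$ cubes, where $k=\lceil\theta N^{1/d}\rceil$ and $\theta\ge4$ is a constant. Each point shares its cube with probability at most $1/4$. By McDiarmid's inequality, the set $J$ of indices of points that are alone in their cube satisfies $|J|\ge N/2$ w.h.p.

By (3), we have $\|\Phi_j-\bar\Phi_j\|_H^2\le\eta:=C(a/k)^\alpha$. The Gram matrix of these differences, $j\in J$, has trace at most $\eta|J|$. Let $\Pi$ be the projector onto its eigenvectors with eigenvalue at most $2\eta$. Its rank is at least $|J|/2\ge N/4$. The vector $D=(F(x_j)-\bar F_j)_{j\in J}$ satisfies
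$$|\Pi D|^2\le2\eta\|f\|_H^2\le C\theta^{-\alpha}N,$$
with $C$ independent of $\theta$.

Given the points, $\sigma^{-2}|\Pi(y_j-\bar h_j)_{j\in J}|^2$ is noncentral chi-squared with at least $N/4$ degrees of freedom. It is therefore at least $N/8$ w.h.p. Since
$$\bar F_j-\bar h_j=(y_j-\bar h_j)+\Delta_j-D_j,$$
a sufficiently large $\theta$ gives
$$cN\le\sum_{j\in J}(\bar F_j-\bar h_j)^2\le k^d\|F-h\|_{L_2}^2 .$$
As $k^d\le CN$, the theorem follows. ∎

### 3.3 Relation to benign overfitting

Several ideas in our proofs come from earlier work.

- Splitting an interpolant into a smooth and a spiky part is the mechanism of [2, 12].
- Bounding the error of all interpolants of small norm at once follows the viewpoint of [14], which treats linear regression with Gaussian features.
- Theorem 3 rests on the principle of [7, 12, 16] that a function of moderate norm cannot leave a noisy value quickly.
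- The exponent $q$ is familiar from deep linear networks [9].

Consistent interpolation is also possible by local averaging with singular kernels [10], even at the minimax rate if the bandwidth is tuned [4]. These estimators are not defined by minimizing a norm. The model $f(Ax)$ is studied with a positive ridge parameter in [8]. In contrast to [4, 8, 12], problem (P) has no parameter to select, and its rate is governed by the depth.

## 4 The effects of depth

### 4.1 Kernel choice

Let $h$ be smooth and nonzero on $\Omega$. The table lists the exact order of $\|F-h\|_{L_2}^2$ according to Theorems 2 and 3.

| $d$ | $\varphi(r)$ | $L=2$ | $L=3$ | $L=4$ | $L=5$ |
|---|---|---|---|---|---|
| 1 | $(1+\sqrt r)^{-1/2}$ | no convergence | no convergence | $N^{-1/9}$ | $N^{-1/5}$ |
| 2 | $(1+r)^{-1/2}$ | no convergence | $N^{-1/5}$ | $N^{-1/3}$ | $N^{-3/7}$ |
| 3 | $(1+r^2)^{-1/2}$ | $N^{-1/7}$ | $N^{-2/5}$ | $N^{-2/5}$ | $N^{-2/5}$ |
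| 5 | $(1+r^2)^{-1}$ | $N^{-3/8}$ | $N^{-3/8}$ | $N^{-3/8}$ | $N^{-3/8}$ |

If $(L-1)d>4$, the best exponent in (1) is $\beta=2/(L-1)$, which gives
$$t_*=\frac d2-\frac1{L-1}.$$
Hence, in every dimension, each smoothness $t<d/2$ is learned at the minimax rate by a network of fixed depth. On the other hand, no network of this family reaches the order $N^{-1/2}$ for such $h$.

### 4.2 The tensor-product Matérn kernel

The interpolation experiment in [6] includes the case $d=L=2$ with an affine inner kernel and a multiple of $e^{-|z-z'|_1}$ as outer kernel. Theorem 3 holds for this kernel, too. Its proof needs only translation invariance, the second bound in (3) with $\alpha=1$, and an interpolant of expected squared norm $O(N)$ for $a=\sqrt N$.

To construct one, assign each pair $i\ne j$ to the coordinate in which $|z_i-z_j|_\infty$ is attained. Let $2r_{i,k}$ be the minimum of $1$ and the distances $|z_i-z_j|_\infty$ assigned to coordinate $k$. The tensor-product hat functions with centers $z_i$ and half-widths $r_{i,1},r_{i,2}$ do not overlap. Their squared norms in the mixed Sobolev space are at most
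$$\frac C{r_{i,1}r_{i,2}}\le C\prod_{j\ne i}\max\{1,|z_i-z_j|_\infty^{-1}\}.$$
The right-hand side has expectation at most $C(1+C/N)^N\le C$, as required.

## 5 Conclusion

We determined the convergence of concatenated minimal norm interpolation for noisy data, with affine inner kernels and the outer kernels (1). The product $(L-1)d$ decides whether the method converges, and together with the decay of the outer kernel it fixes the range of smoothness on which the method is minimax optimal. Our lower bounds show that this range cannot be enlarged.

The results concern global minimizers and, in Theorem 2, near-minimizers. We do not show that a local optimization method finds them. Nonlinear inner kernels also remain open.

## Appendix A: Proof of Lemma 1

Write $r_{ij}=|z_i-z_j|$. The density of each $z_j$ is at most $a^{-d}$.

**The case $\alpha<2$.** Let $2r_i=\min\{1,\min_{j\ne i}r_{ij}\}$. Let $b$ be smooth and supported in the open unit ball, with $b(0)=1$, and set
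$$u=\sum_iv_i\,b\big((\cdot-z_i)/r_i\big).$$
The supports are disjoint, so $\|u\|_{H^k}^2\le C\sum_iv_i^2r_i^{d-2k}$ for integers $k\ge0$. By interpolation between weighted $\ell_2$ spaces, this also holds for $k=(d+\alpha)/2$. By (5), we may take
$$W_i=Cr_i^{-\alpha}\le C\Big(1+\sum_{l\ne i}r_{il}^{-\alpha}\mathbf 1_{\{r_{il}\le1\}}\Big).$$
Since $\alpha<d$, each term with $l\ne j$ has conditional expectation at most $Ca^{-d}$. This proves the first assertion. The second follows because lowering the dilation from $N^{1/d}$ to $a$ divides $r_i$ by at most $N^{1/d}/a$.

**The case $\alpha=2$, $d\ge3$.** For $\zeta\in\mathbb C^d$, let $g_j(\zeta)=\exp(-(\zeta-z_j)^T(\zeta-z_j))$ and
$$\ell_i(\zeta)=g_i(\zeta)\prod_{j\ne i}\Big(1-g_j(\zeta)\frac{(\zeta-z_i)^T(z_j-z_i)}{r_{ij}^2}\Big),\qquad u=\sum_iv_i\ell_i .$$
Then $\ell_i(z_j)=\delta_{ij}$.

Let $\zeta=z+\mathrm i\eta$ with $|\eta|\le\sqrt d$, and put $e_j(z)=e^{-|z-z_j|^2/2}$. We have $|g_j(\zeta)|\le Ce_j(z)^2$, and the fraction above has modulus at most $1+|\zeta-z_j|/r_{ij}$. The $j$-th factor therefore has squared modulus at most $1+Ce_j(z)(1+r_{ij}^{-2})$.

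By the Cauchy–Schwarz inequality, $|u|^2\le(\sum_je_j)\sum_iv_i^2|\ell_i|^2/e_i$. Since $\sum_je_j\le\prod_{j\ne i}(1+e_j)$ for every $i$, we obtain
$$|u(z+\mathrm i\eta)|^2\le C\sum_iv_i^2U_i(z),\qquad U_i(z)=e_i(z)\prod_{j\ne i}\big(1+Ce_j(z)(1+r_{ij}^{-2})\big).$$

The function $u$ is a finite sum of polynomials times Gaussians, so $u(\cdot+\mathrm i\eta)$ has Fourier transform $e^{-\eta^T\omega}\hat u(\omega)$. Let $\eta$ run through the $2d$ coordinate vectors multiplied by $\pm\sqrt d$. Then $e^{2|\omega|}\le\sum_\eta e^{-2\eta^T\omega}$. By (5) and Plancherel's theorem, we may take $W_i=C\int U_i$.

Given $x_i$ and $x_j$, the remaining factors of $U_i(z)$ are independent. As $d\ge3$, each has mean at most $1+Ca^{-d}$, uniformly in $z$. Hence
$$\mathbb E[W_i\mid x_i,x_j]\le C(1+r_{ij}^{-2})\,e^{CNa^{-d}},$$
which proves the first assertion. ∎

## Appendix B: Completion of the proof of Theorem 2

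We use the parameters (11) and split the kernel at this $\rho$. Note that $N\rho^{-\beta}=m$, $(a/\rho)^d=m$ and $\sqrt{N\log N}=o(m)$.

### Proof of claim (I)

Let $A=aI_d$ and $\Lambda=m^{1/d}\le a$. Let $h_\Lambda$ be the Fourier truncation of $h$ to $|\omega|\le\Lambda$. Then $\|h-h_\Lambda\|_{L_2}^2\le C\Lambda^{-2\tau}=Cm/N$. By (5) and $2\tau\le d-\beta$,
$$\|h_\Lambda(\cdot/a)\|_H^2\le Ca^\beta\int_{|\omega|\le\Lambda}|\hat h|^2|\omega|^{d-\beta}d\omega\le Ca^\beta\Lambda^{d-\beta-2\tau}=Cm .$$
By (4), we also have $\mathbb E\|S_\flat\|_H^2\le\mathbb E\,\xi^TK_\flat\xi=\sigma^2N\varepsilon\le Cm$.

Let $u_0$ be the interpolant from Lemma 1 for the values
$$v_i=(h-h_\Lambda)(x_i)+\varepsilon\xi_i-(E_\sharp\xi)_i .$$
Then $\tilde f=S+h_\Lambda(\cdot/a)-S_\flat+u_0$ satisfies $\tilde f(z_i)=y_i$. Averaging first over the noise and then using Lemma 1, we find
$$\mathbb E\|u_0\|_H^2\le CN\big(\|h-h_\Lambda\|_{L_2}^2+\varepsilon^2\big)+CN^2a^{-d}\int_{\mathbb R^d}\varphi_\sharp(|z|)^2(1+|z|^{-\alpha})\,dz .$$
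Since $2\beta<d$ and $\alpha<d$, the integral is at most $C\rho^{d-2\beta}$. Moreover, $N^2a^{-d}\rho^{d-2\beta}=m$. Altogether, $\mathbb E\|\tilde f-S\|_H^2\le Cm$.

We insert this into (6). The term $|\xi|^2+2\xi^Th_X$ has mean $\sigma^2N$ and variance $O(N)$, and
$$\mathbb E(\xi^TE\xi)^2=2\sigma^4\,\mathbb E\|E\|_F^2\le CN^2a^{-2\beta}\le Cm^2 .$$
Thus $\mathbb E\big|\|\tilde f\|_H^2-\sigma^2N\big|\le Cm$, and Markov's inequality proves (I).

### Proof of claim (II)

We fix $A$ as in Section 2.3 and call $f$ *admissible* if $\|f\|_H^2\le\sigma^2N+C_0m$ and $|\Delta_i|\le1/N$ for all $i$. All concentration events below hold w.h.p. and do not involve $f$. We work on their intersection and assume that an admissible $f$ exists.

**Step 1: The norm controls the spectrum of $K$.** Let $R=2(K+I)^{-1}$. Then $\|R\|\le2$ and $2R-RKR=R^2$. Expanding $\|f-\sum_i(R\xi)_i\Phi_i\|_H^2\ge0$, and using (7) and $|\Delta|\le N^{-1/2}$, we get
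$$\|f\|_H^2\ge\xi^TR^2\xi+2\xi^TR(h_X+\Delta)\ge\sigma^2\operatorname{tr}R^2-o(m).$$
Put $\psi(\lambda)=\lambda^2/(\lambda+2)$. Every eigenvalue $\lambda\ge-1$ of $E$ satisfies
$$\frac4{(\lambda+2)^2}=1-\lambda+\frac{\lambda^2(\lambda+3)}{(\lambda+2)^2}\ge1-\lambda+\psi(\lambda).$$
Since $\operatorname{tr}E=0$, we have $\operatorname{tr}R^2\ge N+\operatorname{tr}\psi(E)$. This proves (a), and it shows that
$$\Psi:=\operatorname{tr}\psi(E)\le Cm. \tag{12}$$

**Step 2: The inner map must spread the points.** Let $a_1,\dots,a_d$ be the singular values of $A$, and put
$$n(r)=\prod_j(1+a_j/r).$$
Enclosing images and preimages in boxes aligned with the singular vectors gives two facts. The number $n_r$ of lattice cubes of side $r$ that meet $A\Omega$ is at most $Cn(r)$. Any such cube contains $z_i$ with probability at most $C/n(r)$. We also have $n(r)\ge(r'/r)^dn(r')$ for $r'\le r$.

Let $N_Q$ be the number of points $z_i$ in the cube $Q$. The normalized indicator vectors $v_Q\in\mathbb R^N$ of the occupied cubes are orthonormal, and $v_Q^TEv_Q\ge(N_Q-1)\varphi(\sqrt d\,r)$. The function $\psi$ is convex and nonnegative on $[-1,\infty)$ and increasing on $[0,\infty)$. Two applications of Jensen's inequality give
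$$\Psi\ge\sum_Q\psi\big((N_Q-1)_+\varphi(\sqrt d\,r)\big)\ge n_r\,\psi\big((N/n_r-1)_+\varphi(\sqrt d\,r)\big). \tag{13}$$

If $r\ge1$ and $n_r\le N/2$, the right-hand side is at least $c\min\{Nr^{-\beta},N^2r^{-2\beta}/n_r\}$. Let $r\le c_1\rho$ with a small constant $c_1$. Then the first entry, which equals $m(\rho/r)^\beta$, is too large for (12). Hence either $N/n_r\le2$ or $N/n_r\le Cr^{2\beta}\rho^{-\beta}$.

For $r=1$, the middle term of (13) is at least $cY$, where $Y$ is $N$ minus the number of occupied cubes. By convexity, $\mathbb EY$ is smallest when the $n_1$ cubes are equally likely. Therefore
$$\mathbb EY\ge\sum_{k=0}^{N-1}\big(1-(1-1/n_1)^k\big)\ge c\min\{N,N^2/n_1\}.$$
McDiarmid's inequality gives $Y\ge\mathbb EY-o(m)$, so $N^2/n_1\le Cm$.

Using $n(r)\ge(r'/r)^dn(r')$ to pass beyond $c_1\rho$, we arrive at
$$\frac N{n(1)}\le\frac{Cm}N,\qquad\frac N{n(r)}\le\begin{cases}C(1+r^{2\beta}\rho^{-\beta}),&1\le r\le\rho,\\ CN\min\{1,(r/a)^d\},&r\ge\rho.\end{cases} \tag{14}$$
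This is a deterministic condition on $A$. If it fails, then w.h.p. no admissible $f$ exists. We assume it from now on.

**Step 3: Row sums.** We claim that, for $r=1,2,4,\dots$, every ball of radius $r$ contains at most $C(N/n(r)+r^{\beta/2})$ of the $z_i$. It suffices to treat lattice cubes and $r\le N^{2/\beta}$. If $\pi_Q$ is the probability of $Q$, then
$$\mathbb P\big(\max_QN_Q\ge k\big)\le\sum_Q\Big(\frac{eN\pi_Q}k\Big)^k\le eN\Big(\frac{CN}{k\,n(r)}\Big)^{k-1}.$$
Take $k=\lceil C'(N/n(r)+r^{\beta/2})\rceil$ with $C'$ large. If $r^{\beta/2}\ge\log N$, the base is at most $1/2$ and $k\ge C'\log N$. Otherwise, $N/n(r)\le r^dN/n(1)\le N^{-\gamma/2}$ and $k\ge C'$. The claim follows in both cases.

We now sum over dyadic shells around an arbitrary $z\in\mathbb R^d$. By (3), (4) and (14),
$$\sum_j\varphi_\sharp(|z-z_j|)+N\int_\Omega\varphi_\sharp(|z-Ax|)\,dx\le C\sum_rr^{-\beta}e^{-r^2/(8\rho^2)}\Big(\frac N{n(r)}+r^{\beta/2}\Big)\le C. \tag{15}$$
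Indeed, the terms are at most $C(r^{-\beta/2}+(r/\rho)^\beta)$ for $r\le\rho$, while $r^{-\beta}N/n(r)\le C(r/\rho)^{d-\beta}$ for $r\ge\rho$. Without the Gaussian factor, we get
$$\sum_j\varphi(|z-z_j|)+N\int_\Omega\varphi(|z-Ax|)\,dx\le C+CN\sum_{r\ge\rho}\frac{r^{-\beta}}{n(r)}\le CNa^{-\beta}=Cm^{1-\beta/d}. \tag{16}$$
In particular, $\|K_\sharp\|,\|E_\sharp\|\le C$ and $\|K\|,\|E\|\le Cm^{1-\beta/d}$.

**Step 4: Every admissible function is close to $S$.** Let $B$ be symmetric with $0\le B_{ij}\le E_{ij}$. Evaluate $\operatorname{tr}(BE)$ in an eigenbasis of $E$. Since $\lambda^2\le3\psi(\lambda)$ for $|\lambda|\le1$ and $\lambda\le3\psi(\lambda)$ for $\lambda>1$, we obtain
$$\|B\|_F^2\le\operatorname{tr}(BE)\le\sqrt{3\Psi}\,\|B\|_F+3\Psi\|B\| .$$
Hence $\|B\|_F^2\le6\Psi(1+\|B\|)$. This gives
$$\|E_\sharp\|_F^2\le Cm,\qquad\|E\|_F^2\le Cm^{2-\beta/d}.$$
By (7), $\xi^TE\xi=o(m)$. Therefore (6) shows that $u:=f-S$ satisfies
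$$\|u\|_H^2\le Cm. \tag{17}$$

We also need the integrated bound
$$N\sum_j\int_\Omega\varphi_\sharp(|Ax-z_j|)^2dx\le Cm. \tag{18}$$
To prove it, split the indices into two nearly equal halves $J,J'$, and put $\chi(x)=\sum_{j\in J}\varphi_\sharp(|Ax-z_j|)^2$. The event $\sup\chi\le C$ depends only on the points in $J$ and holds w.h.p. by (15). Conditionally on these points, Hoeffding's inequality gives
$$|J'|\int_\Omega\chi\le\sum_{i\in J'}\chi(x_i)+o(m)\le\|E_\sharp\|_F^2+o(m).$$
Exchanging the halves proves (18).

**Step 5: Proof of (b).** Decompose $u=u_\flat+u_\sharp$ with $\|u_\flat\|_\flat^2+\|u_\sharp\|_\sharp^2\le Cm$, and write
$$f=g+S_\sharp+u_\sharp,\qquad g=S_\flat+u_\flat .$$
Schur's test and (15) give
$$N\|u_\sharp\circ A\|_{L_2}^2+\sum_iu_\sharp(z_i)^2\le C\|u_\sharp\|_\sharp^2\le Cm .$$

Next, $N\|S_\sharp\circ A\|_{L_2}^2$ is a positive semidefinite quadratic form in $\xi$. Its trace is at most $Cm$ by (18), and its row sums are at most $C$ by (15). By (7), it is at most $Cm$. In the same way, $|E_\sharp\xi|^2\le Cm$.

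It remains to bound $v=g\circ A-h$. At the sample points,
$$v(x_i)=\Delta_i+\varepsilon\xi_i-(E_\sharp\xi)_i-u_\sharp(z_i),$$
so $\sum_iv(x_i)^2\le Cm$. Let $\mathcal G$ be the RKHS with kernel
$$c\big(\rho^\beta\varphi_\flat(|Ax-Ax'|)+h(x)h(x')\big),$$
which is bounded by $1$ for small $c$. Since $\operatorname{tr}K_\flat\le Cm$, (7) gives $\|g\|_\flat^2\le Cm\log N$. Thus
$$\|v\|_{\mathcal G}^2\le C\big(\rho^{-\beta}m\log N+1\big)=o(m/\log N).$$
Now (8) yields $\|v\|_{L_2}^2\le Cm/N$, and (b) follows.

**Step 6: Proof of (c).** We show that the local means of $F-h$ are correlated with the noise. Partition $\Omega$ into $k^d$ cubes, where $k=\lceil\theta m^{1/d}\rceil$ and $\theta$ is a large constant. By Chernoff's inequality, each cube contains at most $2N/k^d$ points.

By translation invariance, $\kappa=\|\bar\Phi_j\|_H^2$ is deterministic and the same for all $j$. Since $\|A\|\le C_1a$, we have for large $N$
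$$N\kappa\ge N\varphi\big(C_1\sqrt d\,\rho/\theta\big)\ge c\,\theta^\beta m,$$
with $c$ independent of $\theta$.

Let $\bar S=\sum_j\xi_j\bar\Phi_j$. The Gram matrix of the $\bar\Phi_j$ has trace $N\kappa$. Its row sums are at most $2N\sup_z\int_\Omega\varphi(|z-Ax|)dx\le Cm^{1-\beta/d}$. Hence $\|\bar S\|_H^2\le3\sigma^2N\kappa$, and (17) gives
$$|\langle u,\bar S\rangle_H|\le C\sqrt{mN\kappa}\le C\theta^{-\beta/2}N\kappa,$$
again with $C$ independent of $\theta$.

The matrix $B=(\langle\Phi_i,\bar\Phi_j\rangle_H)_{i,j}$ satisfies $\|B\|_F^2\le\|K\|N\kappa$. Its trace is a sum of $N$ independent variables in $[0,1]$ with mean $\kappa$. By Hoeffding's inequality and (7),
$$\langle S,\bar S\rangle_H=\xi^TB\xi=(1+o(1))\,\sigma^2N\kappa .$$
Finally, $\sum_j\xi_j\bar h_j=o(m)$. For sufficiently large $\theta$, we conclude that
$$T:=\sum_j\xi_j(\bar F_j-\bar h_j)\ge\tfrac12\sigma^2N\kappa\ge cm .$$

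On the other hand, let $\xi_Q$ be the sum of the noise values in the cube $Q$. The quadratic form $\sum_Q\xi_Q^2$ has trace $N$ and norm at most $2N/k^d$, so it is at most $3\sigma^2N$. By the Cauchy–Schwarz inequality,
$$T^2\le\Big(\sum_Q\xi_Q^2\Big)\,k^d\|F-h\|_{L_2}^2\le CNm\,\|F-h\|_{L_2}^2 .$$
This proves (c).

**Step 7: Proof of (d).** Let $a^\beta=m$ and $M=\sup_z\int_\Omega\varphi(|z-Ax|)dx$. By (16), $M\le C/m$. Hence (7) gives
$$|\langle S\circ A,h\rangle_{L_2}|\le CM\sqrt{N\log N}=o(1).$$
By (b), $\langle F,h\rangle_{L_2}=\|h\|_{L_2}^2+o(1)$. It follows that $\|u\circ A\|_{L_2}\ge c$. Schur's test and (17) give $\|u\circ A\|_{L_2}^2\le CMm$, so $Mm\ge c$.

Suppose that $\Theta=\|A\|/a\ge1$. We insert (14) and $n(r)\ge\|A\|/r$ into the middle term of (16). This yields
$$c\le Mm\le\frac{Cm}N+C\sum_r(r/a)^{-\beta}\min\Big\{1,(r/a)^d,\frac r{a\Theta}\Big\},$$
where $r$ is dyadic. Put $\vartheta=\min\{\beta,1\}/3$. Since
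$$\min\{1,s^d,s/\Theta\}\le\min\{1,s^d\}^{1-\vartheta}(s/\Theta)^\vartheta,$$
the sum is at most $C\Theta^{-\vartheta}$. As $m/N\to0$, we obtain $\Theta\le C$. This proves (d) and completes the proof of Theorem 2. ∎

## References

1. N. Aronszajn, *Theory of reproducing kernels*, Trans. Amer. Math. Soc. 68 (1950).
2. P. Bartlett, P. Long, G. Lugosi and A. Tsigler, *Benign overfitting in linear regression*, Proc. Natl. Acad. Sci. 117 (2020).
3. D. Beaglehole, M. Belkin and P. Pandit, *On the inconsistency of kernel ridgeless regression in fixed dimensions*, arXiv:2205.13525.
4. M. Belkin, A. Rakhlin and A. Tsybakov, *Does data interpolation contradict statistical optimality?*, AISTATS 2019.
5. R. Blumenthal and R. Getoor, *Some theorems on stable processes*, Trans. Amer. Math. Soc. 95 (1960).
6. B. Bohn, M. Griebel and C. Rieger, *A representer theorem for deep kernel learning*, arXiv:1709.10441.
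7. S. Buchholz, *Kernel interpolation in Sobolev spaces is not consistent in low dimensions*, COLT 2022.
8. Y. Chen, Y. Li, K. Liu and F. Ruan, *A theory of feature learning in kernel models*, arXiv:2310.11736.
9. Z. Dai, M. Karzand and N. Srebro, *Representation costs of linear neural networks: analysis and design*, NeurIPS 2021.
10. L. Devroye, L. Györfi and A. Krzyżak, *The Hilbert kernel regression estimate*, J. Multivariate Anal. 65 (1998).
11. T. Gneiting and M. Schlather, *Stochastic models that separate fractal dimension and the Hurst effect*, SIAM Rev. 46 (2004).
12. M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart, *Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension*, NeurIPS 2023.
13. K. Karhadkar, A. Sietsema, D. Needell and G. Montúfar, *Harmful overfitting in Sobolev spaces*, arXiv:2602.00825.
14. F. Koehler, L. Zhou, D. Sutherland and N. Srebro, *Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting*, NeurIPS 2021.
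15. Y. Li, H. Zhang and Q. Lin, *Kernel interpolation generalizes poorly*, arXiv:2303.15809.
16. A. Rakhlin and X. Zhai, *Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon*, COLT 2019.
17. M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-Gaussian concentration*, Electron. Commun. Probab. 18 (2013).
18. A. Rudi, G. Canas and L. Rosasco, *On the sample complexity of subspace learning*, NIPS 2013; extended version arXiv:1408.5032.
19. C. Stone, *Optimal global rates of convergence for nonparametric regression*, Ann. Statist. 10 (1982).
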